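# A Short Proof of the Convergence Theorem for the Variable-Metric Adaptive Projected Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Yukawa and Yamada's convergence theorem for the *variable-metric adaptive projected subgradient method (V-APSM)*. The theorem assumes a common feasible zero of the cost functions, step sizes bounded away from 0 and 2, and uniformly equivalent metrics with small fluctuations. Our proof rests on one comparison: the progress of a step in a fixed metric is at least a constant fraction of its progress in the current metric. Under the theorem's additional hypotheses, a perpendicular bisector then gives convergence, and a convex combination locates the limit. All four parts are obtained with the original constants. The one-step inequalities require a feasible current iterate; this is automatic after the first step, is used tacitly in the original proof, and cannot be omitted. The same argument allows a larger fluctuation threshold, which is best possible for monotone approximation.

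## 1. Introduction

Polyak's projected subgradient method [1] was extended to time-varying cost functions by the adaptive projected subgradient method (APSM), analyzed by Yamada and Ogura [2]. Later versions accommodate quasi-nonexpansive constraint mappings [3] and bounded perturbations [4]. Yukawa and Yamada [5] let the metric vary with time, which brings transform-domain, Newton-type, and proportionate adaptive filters into the framework. Their main result [5, Theorem 1] gives conditions for monotone approximation, asymptotic minimization, convergence, and a characterization of the limit.

The proof in [5], however, has several layers. It imports a one-step estimate from [2] and carries it through a series of conversions among three norms. It then refers to [2, Theorem 1] for convergence and to the proof of [2, Theorem 2(d)] for the limit. The first of these results depends in turn on a lemma about the projections of the iterates onto an affine subspace (see also [4, Section II]). The shortest substitute for it known to us is due to Bauschke, Dao, and Moursi [6, Theorem 2.8], who use Ostrowski's theorem on the connectedness of the set of cluster points. The variable-metric theory of Combettes and Vũ [7] works with summability conditions, which are not among the hypotheses of [5].

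This paper proves the theorem directly from the definitions, in three steps. First, we show that changing the metric costs at most a fixed fraction of the progress made by a step. Both monotonicity inequalities are read off from this comparison. Second, if the iterates diverged, the hyperplane in the convergence hypothesis would bisect every pair of distinct cluster points, and yet contain a cluster point. Third, one identity characterizes the limit. No result from the literature on these algorithms is invoked. The ideas that we borrow are identified in Remark 3.

Section 2 recalls the algorithm, and Section 3 states the results. Section 4 gives two examples showing the limits of the monotonicity statement, and Section 5 concludes. The complete proof occupies Appendices A and B.

## 2. A Brief Review of V-APSM

Write $\mathbb N=\{0,1,2,\dots\}$, and let $\|\cdot\|_2$ denote the Euclidean norm of a vector or the spectral norm of a matrix. For a symmetric positive definite matrix $\mathbf A\in\mathbb R^{N\times N}$, written $\mathbf A\succ0$, put $\langle\mathbf x,\mathbf y\rangle_{\mathbf A}:=\mathbf x^T\mathbf A\mathbf y$ and $\|\mathbf x\|_{\mathbf A}^2:=\langle\mathbf x,\mathbf x\rangle_{\mathbf A}$. The extreme eigenvalues of $\mathbf A$ are $\sigma_{\mathbf A}^{\min}$ and $\sigma_{\mathbf A}^{\max}$.

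Fix a nonempty closed convex set $\mathfrak K\subset\mathbb R^N$. At each time $k\in\mathbb N$ we are given a metric $\mathbf G_k\succ0$, a continuous convex function $\varphi_k:\mathbb R^N\to[0,\infty)$, and a mapping $T_k:\mathbb R^N\to\mathfrak K$. The mapping fixes every point of $\mathfrak K$ and is *nonexpansive*:

$$
\|T_k(\mathbf x)-T_k(\mathbf y)\|_{\mathbf G_k}\le\|\mathbf x-\mathbf y\|_{\mathbf G_k},\qquad\forall\mathbf x,\mathbf y\in\mathbb R^N. \tag{1}
$$

(In [5], $T_k$ is also strongly attracting, a property we do not need.) A *subgradient* of $\varphi_k$ at $\mathbf x$ is a vector $\varphi_k'(\mathbf x)$ such that

$$
\varphi_k(\mathbf x)\le\varphi_k(\mathbf y)+\langle\mathbf x-\mathbf y,\varphi_k'(\mathbf x)\rangle_{\mathbf G_k},\qquad\forall\mathbf y\in\mathbb R^N. \tag{2}
$$

The set $\operatorname{lev}_{\le0}\varphi_k:=\{\mathbf x:\varphi_k(\mathbf x)\le0\}$ is closed and convex.

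**Scheme 1** (V-APSM [5, Scheme 2]). Start from any $\mathbf h_0\in\mathbb R^N$. At time $k$, choose $\lambda_k\in[0,2]$ and a subgradient $\mathbf g_k:=\varphi_k'(\mathbf h_k)$, and set

$$
\mathbf h_{k+1}:=T_k(\mathbf y_k),\qquad
\mathbf y_k:=\begin{cases}\mathbf h_k-\lambda_k\dfrac{\varphi_k(\mathbf h_k)}{\|\mathbf g_k\|_{\mathbf G_k}^2}\,\mathbf g_k&\text{if }\mathbf g_k\ne\mathbf 0,\\[2mm] \mathbf h_k&\text{otherwise.}\end{cases} \tag{3}
$$

In particular, $\mathbf h_k\in\mathfrak K$ for every $k\ge1$.

## 3. A Deterministic Analysis

### 3.1. Comparison of Progress in Two Metrics

We work under the two assumptions of [5]. Let $\Omega_k$ be the set of minimizers of $\varphi_k$ over $\mathfrak K$.

**Assumption 1.** (a) For some $K_0\in\mathbb N$, we have $\min_{\mathfrak K}\varphi_k=0$ for all $k\ge K_0$, and $\Omega:=\bigcap_{k\ge K_0}\Omega_k\ne\emptyset$.

(b) For some $\varepsilon_1,\varepsilon_2>0$, we have $\varepsilon_1\le\lambda_k\le2-\varepsilon_2$ for all $k\ge K_0$.

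**Assumption 2.** (a) For some $\delta_{\min},\delta_{\max}\in(0,\infty)$, the eigenvalues of every $\mathbf G_k$ lie in $(\delta_{\min},\delta_{\max})$.

(b) There are $\mathbf G\succ0$, $K_1\ge K_0$, $\tau>0$, and a nonempty closed convex set $\Gamma\subseteq\Omega$ such that, with $\mathbf E_k:=\mathbf G_k-\mathbf G$,

$$
\frac{\|\mathbf h_{k+1}+\mathbf h_k-2\mathbf z\|_2\,\|\mathbf E_k\|_2}{\|\mathbf h_{k+1}-\mathbf h_k\|_2}<\kappa-\tau,
\qquad
\kappa:=\frac{\varepsilon_1\varepsilon_2\,\sigma_{\mathbf G}^{\min}\,\delta_{\min}^2}{(2-\varepsilon_2)^2\,\sigma_{\mathbf G}^{\max}\,\delta_{\max}}, \tag{4}
$$

for all $\mathbf z\in\Gamma$ and all $k\ge K_1$ with $\mathbf h_k\notin\Omega_k$.

The form of $\kappa$ matters only through the bound

$$
\kappa=\frac{\varepsilon_1}{2-\varepsilon_2}\cdot\frac{\sigma_{\mathbf G}^{\min}}{\sigma_{\mathbf G}^{\max}}\cdot\frac{\delta_{\min}}{\delta_{\max}}\cdot\kappa_\star\le\kappa_\star,
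\qquad\text{where }\ \kappa_\star:=\frac{\varepsilon_2\,\delta_{\min}}{2-\varepsilon_2}. \tag{5}
$$

Define the *progress* of step $k$ toward $\mathbf z$ in the metric $\mathbf A$ by

$$
\Delta_k^{\mathbf A}(\mathbf z):=\|\mathbf h_k-\mathbf z\|_{\mathbf A}^2-\|\mathbf h_{k+1}-\mathbf z\|_{\mathbf A}^2 .
$$

**Proposition 1.** *Under Assumptions 1 and 2, let $\mathbf z\in\Gamma$, $k\ge K_1$, and $\mathbf h_k\in\mathfrak K\setminus\Omega_k$. Then $\mathbf g_k\neq\mathbf 0$ and*

$$
\frac{\kappa}{\tau}\,\Delta_k^{\mathbf G}(\mathbf z)\ \ge\ \Delta_k^{\mathbf G_k}(\mathbf z)\ \ge\ \lambda_k(2-\lambda_k)\frac{\varphi_k^2(\mathbf h_k)}{\|\mathbf g_k\|_{\mathbf G_k}^2}\ \ge\ \kappa\,\|\mathbf h_{k+1}-\mathbf h_k\|_2^2. \tag{6}
$$

The proof is in Appendix A.

### 3.2. The Convergence Theorem

**Theorem 1** (Yukawa and Yamada [5, Theorem 1]). *Under Assumptions 1 and 2, the iterates of Scheme 1 have the following properties.*

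(a) *Monotone approximation. Let $\mathbf z\in\Gamma$ and $k\ge K_1$, with $\mathbf h_k\in\mathfrak K$ (automatic if $k\ge1$). Then*

$$
\Delta_k^{\mathbf G}(\mathbf z)\ge\frac{(2-\varepsilon_2)^2\sigma_{\mathbf G}^{\max}}{\delta_{\min}^2}\,\tau\,\frac{\varphi_k^2(\mathbf h_k)}{\|\mathbf g_k\|_{\mathbf G}^2}\qquad\text{if }\mathbf h_k\notin\Omega_k, \tag{7}
$$

*and, whether or not $\mathbf h_k\in\Omega_k$,*

$$
\Delta_k^{\mathbf G}(\mathbf z)\ge\frac{\tau}{\sigma_{\mathbf G}^{\max}}\|\mathbf h_{k+1}-\mathbf h_k\|_{\mathbf G}^2. \tag{8}
$$

(b) *Asymptotic minimization. If $(\mathbf g_k)$ is bounded, then $\varphi_k(\mathbf h_k)\to0$.*

(c) *Convergence. Suppose that $\Gamma$ contains a nonempty relatively open subset of a hyperplane $\Pi$. Then $(\mathbf h_k)$ converges to some $\widehat{\mathbf h}\in\mathfrak K$. If, moreover, $(\mathbf g_k)$ and some sequence of subgradients $(\varphi_k'(\widehat{\mathbf h}))$ are bounded, then $\varphi_k(\widehat{\mathbf h})\to0$.*

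(d) *Location of the limit. Suppose that $\Gamma$ is as in* (c), *that $(\mathbf g_k)$ is bounded, and that $\Omega$ has an interior point $\widetilde{\mathbf h}$. Suppose also that for all $\varepsilon,r>0$ there is $\delta>0$ such that, for $k\ge K_1$,*

$$
d(\mathbf h_k,\operatorname{lev}_{\le0}\varphi_k)\ge\varepsilon\ \text{ and }\ \|\widetilde{\mathbf h}-\mathbf h_k\|\le r\quad\Longrightarrow\quad\varphi_k(\mathbf h_k)\ge\delta, \tag{9}
$$

*where $\|\cdot\|$ and the distance $d$ refer to any fixed norm. Then $\widehat{\mathbf h}$ lies in the closure of $\liminf_{k\to\infty}\Omega_k:=\bigcup_{k\ge0}\bigcap_{n\ge k}\Omega_n$.*

The proof is in Appendix B. Three remarks relate the statement and its proof to earlier work.

**Remark 1** (On the statement). The condition $\mathbf h_k\in\mathfrak K$ in (a) is not printed in [5, Theorem 1], but it is used there to justify (D.5). It excludes only the case $k=K_1=0$ with $\mathbf h_0\notin\mathfrak K$, where (7) and (8) can both fail (Example 1). Parts (b)–(d) hold for every initial vector. Nonemptiness of $\Gamma$ is likewise implicit in [5]. Part (d) is stated in [5] under the assumptions of (c), of which the bound on $(\varphi_k'(\widehat{\mathbf h}))$ is not needed.

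**Remark 2** (On the threshold). The proof uses the value of $\kappa$ only to evaluate the coefficient in (7). Elsewhere it uses only $0<\kappa\le\kappa_\star$. Thus *Theorem 1 remains true when $\kappa$ is replaced by $\kappa_\star$ in* (4), provided that the coefficient of $\varphi_k^2(\mathbf h_k)/\|\mathbf g_k\|_{\mathbf G}^2$ in (7) is replaced by $\tau\varepsilon_1\varepsilon_2\sigma_{\mathbf G}^{\min}/(\kappa_\star\delta_{\max})$. By (5), this removes both eigenvalue ratios from the threshold. No larger constant guarantees monotone approximation in general (Example 2).

**Remark 3** (On the proof). (a) The middle inequality of (6) is Polyak's estimate [1, 2]. The step-length bound and the perturbation identity in Appendix A appear in [5, (D.4), (D.5)]. What changes is that we bound the perturbation by a fraction of $\Delta_k^{\mathbf G_k}(\mathbf z)$ itself. This dispenses with the matrices $\mathbf G^{-1/2}\mathbf G_k\mathbf G^{-1/2}$, the two-sided norm comparison, and the conversion of step lengths into $\mathbf G$-normalized costs and back in [5, (D.1)–(D.7)].

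(b) That the cluster points of a Fejér monotone sequence are equidistant from each target point is classical; see Motzkin and Schoenberg [8] and [6, Section 2]. Our convergence argument is closest to that of [6, Theorem 2.8]. Looking at the steps that cross $\Pi$ replaces the connectedness theorem used there, and needs no separate case for a set $\Gamma$ with interior. It also avoids the projection lemma of [2, 4].

(c) Part (d) originates in [2, Theorem 2(d)]. Absorbing an error into a neighborhood of an interior point, as we do in (B.2), is a device of Gubin, Polyak, and Raik [9]. The brief deductions of (b) and of the last claim of (c) are the standard ones, as in [5].

## 4. Examples

**Example 1** (An infeasible initial vector). Take $N=1$, $\mathfrak K=\Gamma=\{0\}$, $T_k\equiv0$, $\varphi_k(x)=|x|$, and $h_0=1$, so that $h_k=0$ for $k\ge1$. Let $K_0=K_1=0$ and

$$
G_k=1,\quad G=0.1,\quad\lambda_k=\varepsilon_1=\tfrac12,\quad\varepsilon_2=\tfrac32,\quad\delta_{\min}=0.9,\quad\delta_{\max}=1.1,\quad\tau=1.
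$$

Condition (4) concerns only $k=0$, where it reads $0.9<2.43/1.1-1$. Both assumptions therefore hold. However, $\Delta_0^{G}(0)=0.1$, while the right sides of (7) and (8) are $25/81$ and $1$.

**Example 2** (Sharpness of $\kappa_\star$). Fix $\varepsilon_2\in(0,2)$, $\delta_{\min}>0$, and $\kappa'>\kappa_\star$. Put $\lambda_k=\varepsilon_1=\lambda:=2-\varepsilon_2$, and choose $\delta_{\max}>c>\delta_{\min}$ and $q$ with

$$
c(2-\lambda)/\lambda<q<\kappa'.
$$

Take $\mathfrak K=\mathbb R^2$, $T_k$ the identity, $\mathbf G_k=c\mathbf I$, $\Gamma=\{\mathbf 0\}$, and $K_0=K_1=0$. Let $\varphi_0(\mathbf x)=|x_1|$ and $\varphi_k\equiv0$ for $k\ge1$. From $\mathbf h_0=[1,m]^T$ we obtain $\mathbf h_1=[1-\lambda,m]^T$.

Write $\mathbf w:=\mathbf h_0+\mathbf h_1$, and let $\mathbf R$ be the orthogonal reflection taking $[1,0]^T$ to $\mathbf w/\|\mathbf w\|_2$. For large $m$,

$$
\mathbf G:=c\mathbf I-\frac{q\lambda}{\|\mathbf w\|_2}\mathbf R\succ0.
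$$

The left side of (4) at $k=0$ equals $q$, so (4) holds with $\kappa'$ in place of $\kappa$ for any $\tau\in(0,\kappa'-q)$. Yet the first step moves away from $\Gamma$:

$$
\Delta_0^{\mathbf G}(\mathbf 0)=\mathbf w^T\mathbf G(\mathbf h_0-\mathbf h_1)=c\lambda(2-\lambda)-q\lambda^2<0.
$$

## 5. Conclusion

Under the assumptions of Yukawa and Yamada, a fixed fraction of the progress of each step from a feasible point survives the change to a constant metric. This comparison, a bisector argument, and a convex combination prove their theorem. The comparison also identifies $\kappa_\star$ as the best general threshold in (4) for monotone approximation.

## Appendices

### A. Proof of Proposition 1

Since $\mathbf h_k\in\mathfrak K\setminus\Omega_k$ and $\varphi_k(\mathbf z)=0$, (2) gives

$$
\langle\mathbf h_k-\mathbf z,\mathbf g_k\rangle_{\mathbf G_k}\ge\varphi_k(\mathbf h_k)>0.
$$

Thus $\mathbf g_k\ne\mathbf 0$. Put $\rho:=\varphi_k(\mathbf h_k)/\|\mathbf g_k\|_{\mathbf G_k}$. The mapping $T_k$ fixes both $\mathbf z$ and $\mathbf h_k$, so (1) and (3) yield

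$$
\begin{aligned}
\|\mathbf h_{k+1}-\mathbf z\|_{\mathbf G_k}^2&\le\|\mathbf y_k-\mathbf z\|_{\mathbf G_k}^2\le\|\mathbf h_k-\mathbf z\|_{\mathbf G_k}^2-2\lambda_k\rho^2+\lambda_k^2\rho^2,\\
\delta_{\min}\|\mathbf h_{k+1}-\mathbf h_k\|_2^2&\le\|\mathbf y_k-\mathbf h_k\|_{\mathbf G_k}^2=\lambda_k^2\rho^2.
\end{aligned}
$$

The first line is the middle inequality of (6), and it shows that $\mathbf h_{k+1}\ne\mathbf h_k$. The second gives the last inequality of (6), because $\delta_{\min}(2-\lambda_k)/\lambda_k\ge\kappa_\star\ge\kappa$.

Condition (4) forces $\kappa-\tau>0$. Using in turn the symmetry of $\mathbf E_k$, condition (4), and the two inequalities just proved, we get

$$
\begin{aligned}
\Delta_k^{\mathbf G_k}(\mathbf z)-\Delta_k^{\mathbf G}(\mathbf z)
&=(\mathbf h_k+\mathbf h_{k+1}-2\mathbf z)^T\mathbf E_k(\mathbf h_k-\mathbf h_{k+1})\\
&\le(\kappa-\tau)\|\mathbf h_{k+1}-\mathbf h_k\|_2^2
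\le\Bigl(1-\frac\tau\kappa\Bigr)\Delta_k^{\mathbf G_k}(\mathbf z).
\end{aligned}
$$

This is the first inequality of (6). □

### B. Proof of Theorem 1

*Proof of (a).* If $\mathbf h_k\in\Omega_k$, then $\mathbf h_{k+1}=T_k(\mathbf h_k)=\mathbf h_k$ and (8) is trivial. Otherwise (6) applies. Its first and last terms give (8). Its first and third terms give (7), since $\lambda_k(2-\lambda_k)\ge\varepsilon_1\varepsilon_2$,

$$
\|\mathbf g_k\|_{\mathbf G_k}^2\le\frac{\delta_{\max}}{\sigma_{\mathbf G}^{\min}}\|\mathbf g_k\|_{\mathbf G}^2,
\qquad\text{and}\qquad
\frac{\varepsilon_1\varepsilon_2\sigma_{\mathbf G}^{\min}}{\kappa\,\delta_{\max}}=\frac{(2-\varepsilon_2)^2\sigma_{\mathbf G}^{\max}}{\delta_{\min}^2}.\qquad\square
$$

By (8), the $\mathbf G$-distance from $\mathbf h_k$ to each $\mathbf z\in\Gamma$ is eventually nonincreasing. Hence $(\mathbf h_k)$ is bounded and, using (8) again for the last limit,

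$$
\|\mathbf h_k-\mathbf z\|_{\mathbf G}\ \text{converges},\qquad\Delta_k^{\mathbf G}(\mathbf z)\to0,\qquad\mathbf h_{k+1}-\mathbf h_k\to\mathbf 0. \tag{B.1}
$$

*Proof of (b).* For large $k$, either $\varphi_k(\mathbf h_k)=0$ or (7) bounds $\varphi_k^2(\mathbf h_k)$ by a constant times $\|\mathbf g_k\|_{\mathbf G}^2\,\Delta_k^{\mathbf G}(\mathbf z)$, which tends to zero. □

*Proof of (c).* Suppose that the bounded sequence $(\mathbf h_k)$ diverges. Let $\mathbf a$ be any cluster point, and let $\mathbf b\ne\mathbf a$ be another. Their bisector

$$
\{\mathbf x:\|\mathbf x-\mathbf a\|_{\mathbf G}=\|\mathbf x-\mathbf b\|_{\mathbf G}\}
$$

is a hyperplane that strictly separates them. By (B.1) it contains $\Gamma$, hence a nonempty relatively open subset of $\Pi$, so it equals $\Pi$. Thus no cluster point lies on $\Pi$, and there are cluster points on both sides of $\Pi$. The segment $[\mathbf h_k,\mathbf h_{k+1}]$ therefore meets $\Pi$ for infinitely many $k$. The lengths of these segments tend to zero, so the corresponding $\mathbf h_k$ have a cluster point on $\Pi$, a contradiction.

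Hence $\mathbf h_k\to\widehat{\mathbf h}$, and $\widehat{\mathbf h}\in\mathfrak K$ because $\mathfrak K$ is closed. Under the boundedness hypotheses, (2) and (b) give

$$
0\le\varphi_k(\widehat{\mathbf h})\le\varphi_k(\mathbf h_k)+\delta_{\max}\|\widehat{\mathbf h}-\mathbf h_k\|_2\,\|\varphi_k'(\widehat{\mathbf h})\|_2\to0.\qquad\square
$$

*Proof of (d).* Since $(\mathbf h_k)$ is bounded and $\varphi_k(\mathbf h_k)\to0$, (9) gives $d(\mathbf h_k,\operatorname{lev}_{\le0}\varphi_k)\to0$. We may therefore choose $\mathbf p_k\in\operatorname{lev}_{\le0}\varphi_k$, $k\ge K_1$, with $\mathbf p_k\to\widehat{\mathbf h}$. For fixed $t\in(0,1)$, write

$$
\mathbf x_t:=(1-t)\widehat{\mathbf h}+t\widetilde{\mathbf h}
=(1-t)\mathbf p_k+t\Bigl[\widetilde{\mathbf h}+\frac{1-t}{t}(\widehat{\mathbf h}-\mathbf p_k)\Bigr]. \tag{B.2}
$$

The first expression shows that $\mathbf x_t\in\mathfrak K$. The bracket tends to the interior point $\widetilde{\mathbf h}$, so it lies in $\Omega\subseteq\operatorname{lev}_{\le0}\varphi_k$ for all large $k$. By convexity, $\mathbf x_t\in\mathfrak K\cap\operatorname{lev}_{\le0}\varphi_k=\Omega_k$ for all large $k$; that is, $\mathbf x_t\in\liminf_{k\to\infty}\Omega_k$. Finally, $\mathbf x_t\to\widehat{\mathbf h}$ as $t\downarrow0$. □
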